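# Level-Set Barrier Smoothing for Unbiased First-Order Policy Gradient with Coupled Contacts

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentiable simulators soften hard contact with a barrier to reduce the variance of the First-Order Policy Gradient (FOPG), and accept a bias in return. The usual justification is that barrier smoothing is an average of perturbed hard contacts. This is known for one contact, and we show that it fails for every coupled linear complementarity system with a P-matrix. We then prove that an exact equivalence holds in distribution instead. Hard contact with random force and gap offsets generates the same trajectory distribution as a barrier simulator with a random central-path parameter and matching shifts. This holds for any number of coupled contacts, nonlinear dynamics, any policy and any horizon. We call the resulting method *Level-Set Barrier Smoothing* (LBS). Its gradient is the conditional expectation of the hard-contact gradient given the trajectory, so it is unbiased for the randomized hard-contact objective. Among all contact-wise smoothings that are unbiased on every system, it has the least variance on every system. The gain can be exponential in the horizon. For saturating contacts, we obtain a stiffness-free gradient bound at zero bias, even when the hard dynamics is discontinuous.

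## 1. Introduction

First-Order Policy Gradient (FOPG) trains a controller by differentiating simulated returns. In tasks with contact, each simulation step solves a complementarity problem, and its Jacobian jumps whenever a contact opens or closes. Products of these Jacobians can have very large variance (Suh et al., 2022a; Zhang et al., 2023).

Two remedies are in wide use. *Randomized Smoothing* (RS) perturbs the hard problem and averages over the perturbations (Suh et al., 2022b). It keeps the contacts hard, but each sample sees only one of exponentially many contact modes. *Barrier Smoothing* (BS) stops an interior-point solver at a positive central-path parameter $\mu$ (Howell et al., 2022). It blends the modes in one linear solve, but it changes the dynamics. Pang et al. (2022) showed that the two agree for simple systems. Zhang et al. (2023) extended this to a contact-aware $\mu$ and used it to bound the bias of their Adaptive Barrier Smoothing.

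That equivalence concerns the mean of one step with one contact. It leaves open whether a barrier simulator represents any hard-contact problem once contacts interact and steps are composed. It also leaves open whether the variance reduction has to be paid for with bias.

We settle both questions. Equivalence in mean holds only for decoupled contacts (Theorem 4.1). On the other hand, the distribution of a whole trajectory depends on each random contact only through one function of two scalars, which we call its *coverage function* (Theorem 4.2). Replacing the contact by a random level curve of this function therefore leaves the trajectory distribution unchanged. For Fréchet offsets, the level curves are exactly shifted log-barrier contacts.

Our main result, Theorem 5.2, shows that this replacement is the Rao–Blackwellization of randomized smoothing, and that it is the minimum-variance unbiased way to smooth contacts individually. One may even keep the hard solver in the forward pass and change only the backward pass. We also prove a gradient bound that does not depend on the stiffness of the coupling (Theorem 5.3), and show that the noise already present in a Gaussian model can suffice (Corollary 6.1). Finally, we give a multi-contact bias bound for constant $\mu$ (Theorem 6.2) and an exponential variance separation (Theorem 8.1).

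## 2. Background

### 2.1. First-Order Policy Gradient

A policy selects $u_t=\pi_\theta(x_t,\varsigma_t)$, where $\varsigma_t$ is noise. The objective over a horizon $H$ is
$$\mathcal J(\theta)=\mathbb E\Big[\sum_{t=0}^{H-1}r(x_t,u_t)\Big].$$
We take $r$ to be $C^1$, and $\pi$ to be $C^1$ in $(x,\theta)$. The FOPG estimator $G$ is the derivative in $\theta$ of one sampled return, with all noise held fixed. We write $\operatorname{Var}(G)=\mathbb E\|G-\mathbb EG\|^2$.

### 2.2. Barrier Smoothing and Randomized Smoothing

A Linear Complementarity System (LCS) with $m$ contacts is
$$x_{t+1}=Ax_t+Bu_t+C\lambda_t+c,\qquad 0\le\lambda_t\perp s_t\ge0,\qquad s_t=z_t+F\lambda_t,\tag{2.1}$$
where $z_t=Dx_t+Eu_t+d$. Here $\lambda_t$ holds the contact forces and $s_t$ the gaps. The matrix $F$ is a P-matrix, meaning that its principal minors are positive.

BS replaces complementarity by $\lambda_is_i=\mu$ with $\lambda_i,s_i>0$. We denote its solution by $S_\mu(z)$ and the hard solution by $S_0(z)$. RS uses $S_0(z+w)$ with a random vector $w$.

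## 3. Contact Models with Random Laws

### 3.1. Contact Laws and Their Coupling

We describe hard and soft contacts together, using the parameterization of Minty (1962).

**Definition 3.1** (Contact Law). A contact law is a curve
$$\Gamma=\{(\lambda,s)\in\mathbb R^2:\lambda+s=\gamma(\lambda-s)\},$$
where the profile $\gamma:\mathbb R\to\mathbb R$ is 1-Lipschitz. We write $(\lambda,s)\succeq\Gamma$ if $\lambda+s\ge\gamma(\lambda-s)$.

Any two points of a contact law satisfy
$$(\lambda-\lambda')(s-s')\le0.\tag{3.1}$$
Hard contact has $\gamma(v)=|v|$, and the log barrier has $\gamma(v)=\sqrt{v^2+4\mu}$. The *saturating law* with cap $\Lambda$ has $\lambda=0$ for $s>0$, $\lambda\in[0,\Lambda]$ for $s=0$, and $\lambda=\Lambda$ for $s<0$. It describes a force-limited contact and, after centering, dry friction.

Let $y_t=(x_t,u_t,\xi_t)$, where $\xi_t$ is process noise. One simulation step solves for $\lambda_t\in\mathbb R^m$ and updates the state:
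$$s_t=\sigma(\lambda_t,y_t),\qquad(\lambda_{t,i},s_{t,i})\in\Gamma_{t,i}\quad(1\le i\le m),\qquad x_{t+1}=f(\lambda_t,y_t).\tag{3.2}$$
The maps $\sigma$ and $f$ are $C^1$ throughout.

**Assumption 3.2** (Uniform P-Property). There is $\kappa>0$ such that, for all $\lambda,\lambda',y$,
$$\max_i\,(\lambda_i-\lambda_i')\big(\sigma_i(\lambda,y)-\sigma_i(\lambda',y)\big)\ge\kappa\|\lambda-\lambda'\|^2.$$

This standard condition makes (3.2) uniquely solvable. For an LCS, it is equivalent to $F$ being a P-matrix (Facchinei & Pang, 2003). It requires neither symmetry nor weak coupling. Appendix A.9 verifies it for pyramidal Coulomb friction with a small friction coefficient and normal forces in a compact positive range.

The next assumption is used only to exchange derivatives and expectations.

**Assumption 3.3** (Lipschitz Continuity). The derivatives of $f$ and $r$, the derivatives of $\pi$ in $(x,\theta)$, and $\partial_y\sigma$ are bounded. The return is integrable.

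### 3.2. Random Laws and Coverage Functions

We draw $\Gamma_{t,i}$ as a copy of a random law $\Gamma_i$. The draws are independent across contacts and steps, and independent of $x_0$ and $(\varsigma_t,\xi_t)_t$. The *trajectory* is
$$\mathcal T=\big(x_0,(\varsigma_t,\xi_t,\lambda_t)_{t<H}\big).$$
It determines all states, actions and gaps, but it does not record the sampled laws.

**Definition 3.4** (Coverage Function). The coverage function of a random law $\Gamma$ is $\Phi(\lambda,s)=\mathbb P\big((\lambda,s)\succeq\Gamma\big)$.

Our principal example is *randomized hard contact*,
$$0\le\lambda-a\perp s-b\ge0,\tag{3.3}$$
with a random force offset $a$ and a random gap offset $b$. Its coverage function is the joint distribution function $\mathbb P(a\le\lambda,\,b\le s)$. In an LCS it gives $\lambda=a+S_0(z+Fa-b)$, which is RS together with a force perturbation.

To differentiate a simulator, the solution must avoid the kinks of the sampled laws.

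**Definition 3.5** (Regular Law). A random law is regular if, for every increasing bijection $\ell:\mathbb R\to\mathbb R$, almost surely $\gamma$ is differentiable at $\lambda-s$, where $(\lambda,s)$ is the unique point of $\Gamma$ on the graph of $\ell$.

Laws with differentiable profiles are regular. So is a hard or saturating law shifted by a vector $(a,b)$ with a density, because the graph of $\ell$ has measure zero.

## 4. Equivalence of Barrier and Randomized Smoothing

### 4.1. Equivalence in Mean

We first show that the one-contact identity of Pang et al. (2022) and Zhang et al. (2023, Proposition 5.2) does not extend to coupled contacts. All proofs are in Appendix A.

**Theorem 4.1** (Equivalence in Mean Requires Decoupling). Let $F$ be a P-matrix and let $\mu>0$. There is an integrable random vector $w$ with
$$S_\mu(z)=\mathbb E\,S_0(z+w)\quad\text{for all }z\in\mathbb R^m$$
if and only if $F$ is diagonal.

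The distribution of $w$ may depend on $F$ and $\mu$, and may have arbitrary correlations. A single nonzero off-diagonal entry still rules it out.

### 4.2. Equivalence in Distribution

Coupling is no longer an obstruction when both simulators are random and we compare distributions.

**Theorem 4.2** (Coverage Determines the Trajectory Distribution). Two families of random laws $(\Gamma_i)$ and $(\widetilde\Gamma_i)$ give the same distribution of $\mathcal T$, for every system satisfying Assumption 3.2, every policy and every horizon, if and only if $\Phi_i=\widetilde\Phi_i$ for all $i$.

The reason is that, seen from one contact, the rest of the system acts as an increasing curve in the force–gap plane. The solution is the point where the contact law crosses this curve. The probability of crossing before a given point is the coverage function at that point. Contacts can therefore be exchanged one at a time.

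The theorem gives a whole class of simulators with the same objective $\mathcal J$. Their gradients differ, and we now identify the best one.

## 5. Level-Set Barrier Smoothing

### 5.1. Method

Given a coverage function $\Phi$, draw $U$ uniformly from $(0,1)$ and define the *level-set law*
$$\Gamma^*=\text{boundary of }\{\Phi\ge U\}.\tag{5.1}$$
This is a contact law with coverage function $\Phi$ (Lemma A.2). *Level-Set Barrier Smoothing* (LBS) is the simulator that uses these laws. By Theorem 4.2, it has the same trajectory distribution as the simulator it replaces.

**Assumption 5.1** (Continuous Coverage). Each $\Phi_i$ is continuous, and its level-set law is regular.

This holds whenever $\Phi_i$ is continuous, and is $C^1$ with nonzero gradient on $\{0<\Phi_i<1\}$. It also holds for the following instances of (3.3). In the table, $a$ and $b$ are independent with scales $\alpha$ and $\beta$, $\mathcal E=-\log U$, and $\mathsf N$ is the standard normal distribution function.

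| Offsets | $\mathbb P(a\le\lambda)$ | Level-set law |
|---|---|---|
| Fréchet | $e^{-\alpha/\lambda}$ for $\lambda>0$ | $(\lambda-\alpha/\mathcal E)(s-\beta/\mathcal E)=\alpha\beta/\mathcal E^2$, both factors positive |
| Uniform | $\lambda/\alpha$ on $[0,\alpha]$ | $\lambda s=\alpha\beta U$ in $[0,\alpha]\times[0,\beta]$, continued by axis-parallel rays |
| Gumbel | $\exp(-e^{-\lambda/\alpha})$ | $e^{-\lambda/\alpha}+e^{-s/\beta}=\mathcal E$ |
| Gaussian | $\mathsf N(\lambda/\alpha)$ | $\mathsf N(\lambda/\alpha)\,\mathsf N(s/\beta)=U$ |

The first row is the ordinary log barrier, shifted, with central-path parameter $\alpha\beta/\mathcal E^2$. The second is a truncated log barrier, and the third is softplus smoothing. In each case, the smoothing available without bias has the scale $\alpha\beta$: force uncertainty times gap uncertainty.

Under Assumption 5.1, the levels $U_i=\Phi_i(\lambda_i,s_i)$ can be read off the solution. The Jacobian $X^*=\partial\lambda/\partial y$ of LBS is therefore a function of $(\lambda,y)$. Where the $\Phi_i$ are $C^1$ with nonzero gradient, it is
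$$X^*=-\Big(\operatorname{diag}(\partial_\lambda\Phi_i)+\operatorname{diag}(\partial_s\Phi_i)\,\partial_\lambda\sigma\Big)^{-1}\operatorname{diag}(\partial_s\Phi_i)\,\partial_y\sigma.\tag{5.2}$$
The LBS gradient is likewise a function $G^*(\mathcal T)$ of the trajectory, so it can also be evaluated on a hard-contact rollout.

> **Algorithm 1** Level-Set Barrier Smoothing (LBS)
>
> **Input:** step data $y_t$ and coverage functions $\Phi_1,\dots,\Phi_m$
> 1. Obtain $\lambda_t$ in either of two ways, which have the same distribution: (a) draw offsets and solve the hard problem, or (b) draw independent uniform levels and solve (3.2) with the laws (5.1).
> 2. Compute $X^*$ at $(\lambda_t,y_t)$ by (5.2).
>
> **Output:** $x_{t+1}=f(\lambda_t,y_t)$ and the Jacobian $\partial_yf+\partial_\lambda f\,X^*$

### 5.2. Analysis of Gradient Bias and Variance

Let $\mathcal J$ be the objective determined by $\Phi_1,\dots,\Phi_m$, for example that of randomized hard contact.

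**Theorem 5.2** (LBS Is the Minimum-Variance Unbiased Smoothing). Suppose Assumptions 3.2 and 5.1 hold. Let $\widetilde G$ be the FOPG estimator of a simulator with regular random laws $\widetilde\Gamma_1,\dots,\widetilde\Gamma_m$.

1. If $\widetilde\Phi_i=\Phi_i$ for all $i$, then for every $\theta$, almost surely,
$$\mathbb E\big[\widetilde G\mid\mathcal T\big]=G^*(\mathcal T).$$
2. If in addition Assumption 3.3 holds, then
$$\mathbb E\,G^*=\nabla\mathcal J(\theta),\qquad\operatorname{Var}(\widetilde G)=\operatorname{Var}(G^*)+\mathbb E\big\|\widetilde G-G^*(\mathcal T)\big\|^2.$$
3. Conversely, suppose that $\mathbb E\widetilde G=\nabla\mathcal J$ for every problem satisfying Assumptions 3.2 and 3.3. Then $\widetilde\Phi_i=\Phi_i$ for all $i$. Hence $\operatorname{Var}(G^*)\le\operatorname{Var}(\widetilde G)$ on every such problem.

For randomized hard contact, part 1 says that one backward pass computes the exact conditional average of the gradient over all $2^{mH}$ sequences of contact modes. No importance weights or additional rollouts are used.

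Part 2 removes the bias terms that appear in the convergence bound of Zhang et al. (2023, Theorem 4.2). Suppose that $\nabla\mathcal J$ is $L$-Lipschitz and $\operatorname{Var}(G^*)\le v$. The standard analysis of unbiased stochastic gradient ascent with step size $\eta\le1/L$ (Ghadimi & Lan, 2013) then gives
$$\min_{n<N}\mathbb E\|\nabla\mathcal J(\theta_n)\|^2\le\frac{2(\sup\mathcal J-\mathcal J(\theta_0))}{\eta N}+L\eta v.$$

**Discussion on Adaptivity.** The scales may be contact-aware. Let $\alpha_i(y)$ and $\beta_i(y)$ be $C^1$ and bounded between positive constants. Passing to the variables $\lambda_i/\alpha_i(y)$ and $s_i/\beta_i(y)$ preserves Assumption 3.2, so the results apply to the rescaled system. The scales must then be differentiated along with the rest of the step.

**Discussion on the Two Offsets.** Both offsets are needed. If $a$ or $b$ is constant, the level-set laws of (3.3) are again hard corners. If both are constant, Theorem 4.2 shows that no other law reproduces the hard dynamics.

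### 5.3. Gradient Bounds without Stiffness

The Jacobian of a hard step can grow like $1/\kappa$. In the limit $\kappa=0$, which includes redundant contacts, the hard step can be discontinuous. For saturating laws, LBS remains exact in this limit and its Jacobian stays bounded.

**Theorem 5.3** (Zero Bias with a Stiffness-Free Jacobian). Replace Assumption 3.2 by monotonicity:
$$(\lambda-\lambda')^\top\big(\sigma(\lambda,y)-\sigma(\lambda',y)\big)\ge0.$$
Let each contact follow the saturating law with cap $\Lambda$, shifted by an independent Cauchy offset $a$ of scale $\alpha\le\Lambda$ and a logistic offset $b$ of scale $\beta$. Let the hard simulator select the solution of least norm.

Then the LBS step has a unique solution, which is $C^1$ in $y$ and satisfies
$$\|X^*\|\le\frac{\pi\Lambda^2}{8\alpha\beta}\,\|\partial_y\sigma\|.\tag{5.3}$$
The two simulators have the same trajectory distribution. Under Assumption 3.3, $\mathbb EG^*=\nabla\mathcal J$.

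The bound does not involve $\partial_\lambda\sigma$ or $m$. It has the same form, squared force over $\mu$, as the barrier Jacobian bound of Zhang et al. (2023, Eq. A.27), with $\mu$ of order $\alpha\beta$. Here it comes with no bias.

## 6. Consequences for Standard Models

The offsets need not be added to the problem, since they can be extracted from noise that is already there.

**Corollary 6.1** (Exact Smoothing of a Gaussian LCS). Consider the hard LCS (2.1) with policy $u_t=\pi_\theta(x_t)+\varsigma_t$ and with process noise $\xi_t$ added to $x_{t+1}$. Suppose that the pairs $(\varsigma_t,\xi_t)$ are i.i.d. nondegenerate centered Gaussians independent of $x_0$, that $E$ has full row rank, and that Assumption 3.3 holds. For all sufficiently small $\alpha,\beta>0$, there is an LBS simulator with Gaussian level-set laws whose state process has exactly the distribution of the original one. It yields an unbiased first-order estimator of the original policy gradient. The admissible $\alpha,\beta$ do not depend on $\theta$ or $H$.

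The same exchange of contacts also controls the bias of ordinary BS.

**Theorem 6.2** (Bias of a Constant Central-Path Parameter). Suppose Assumption 3.2 holds. Let $a$ and $b$ be independent centered Gaussians with standard deviations $\alpha$ and $\beta$. Compare (3.3) with the barrier law $(\lambda-a)(s-b)=\mu$, where $\varepsilon=\mu/(\alpha\beta)\le1$. The two trajectory distributions are within total variation distance
$$\delta=Hm\,\varepsilon\big(2+\log(2/\varepsilon)\big).$$
Suppose also that $u_t\sim\mathcal N(\pi_\theta(x_t),\varrho^2I_{d_u})$, $\|\partial_\theta\pi\|\le L_\theta$ and $|r|\le r_{\max}$. Then the two policy gradients differ by at most $2H^2r_{\max}L_\theta\sqrt{d_u}\,\delta/\varrho$.

This bound is polynomial in the horizon, vanishes with $\mu$, and contains no Lipschitz constant of the dynamics.

## 7. Related Work

**Smoothing Techniques.** Smoothing the scalar plus function by a density goes back to Chen & Mangasarian (1996). The closest works to ours are Pang et al. (2022) and Zhang et al. (2023). The bias bound of the latter covers one step and one contact, and contains a term that does not vanish with the smoothing. Li & Chou (2026) bound the one-step barrier error for several conic contacts, assuming that they are decoupled. Theorem 4.1 resembles the result of Hofbauer & Sandholm (2002) that log-barrier choice among at least four alternatives is not an additive random utility model.

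**Differentiable Simulation.** Howell et al. (2022) and Kim et al. (2026) pair hard forward dynamics with relaxed derivatives, which serve as surrogates. Algorithm 1 identifies a relaxation that makes this practice exactly unbiased under contact randomization. Aditya et al. (2026) apply RS locally at stiff contacts.

**Policy Gradient Estimators.** Parmas et al. (2018), Suh et al. (2022a) and Onoda et al. (2026) combine first- and zeroth-order estimators. Scheffler et al. (2026) remove discontinuity bias with surface integrals or a zeroth-order residual. These methods apply beyond contact. LBS uses the contact structure and stays purely first-order.

**Reparameterization and Conditioning.** For one contact, LBS is inverse-transform sampling, and (5.2) is the implicit reparameterization gradient (Figurnov et al., 2018; Jankowiak & Obermeyer, 2018). The usual multivariate extension needs the successive conditional distribution functions of the target. In Theorem 4.2, the functions $\Phi_i$ suffice whatever the coupling. Conditioning a sample derivative is the idea of smoothed perturbation analysis (Gong & Ho, 1987), and Paulus et al. (2021) apply it to Gumbel-softmax estimators. Our proofs also borrow the load-line picture from circuit theory and Lindeberg's device of replacing one variable at a time.

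## 8. Examples

### 8.1. Gradient Variance over a Long Horizon

The variance gap in Theorem 5.2 can be exponentially large, already for a scalar LCS with a squashed linear policy.

**Theorem 8.1** (Exponential Separation). Let $k\ge20$ and $H\ge2$. Consider
$$s_t=\lambda_t+u_t,\qquad x_{t+1}=k^3(\lambda_t+u_t/2),\qquad u_t=k^{-1}\tanh\big(k(x_t+\theta)\big),$$
with $x_0=0$, $r(x,u)=x$, and independent standard Gumbel offsets in (3.3). At $\theta=0$, the hard-contact estimator $G$ and the LBS estimator $G^*$ are both unbiased, and
$$\operatorname{Var}(G)\ge(k/5)^{2H},\qquad\operatorname{Var}(G^*)\le H^2/4.$$

The two simulators have the same trajectory distribution. The gradient explosion in this example is therefore caused entirely by the way trajectories are generated.

### 8.2. Discontinuous Dynamics

Take $m=1$ and $\sigma=u$ in Theorem 5.3. Almost surely, the hard force is $a+\Lambda\mathbf 1\{u<b\}$. Its sample derivative in $u$ is zero, although its distribution depends on $u$. This is the failure of first-order RS described by Suh et al. (2022b). LBS samples the same distribution through a smooth function of $u$ with slope at most $\pi\Lambda^2/(8\alpha\beta)$, and its gradient is unbiased.

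## 9. Conclusion

For coupled contacts, barrier smoothing and randomized smoothing are equivalent in distribution, although not in mean. With the level-set barrier, smoothing lowers the variance of FOPG without adding bias, and no contact-wise scheme that is unbiased on every system does better.

The scope of these results has three limits. Unbiasedness refers to a stochastic hard-contact objective, whose noise is either chosen or already present as in Corollary 6.1. Optimality is within contact-wise smoothings, and the optimal variance can still be large in a chaotic system. Finally, the laws are scalar, so circular friction cones are not covered. Extending the theory to such cones and evaluating LBS experimentally remain open.

## References

Aditya, D., Cheng, J., Schwarke, C., Nguyen, Q., Sukhatme, G., Coros, S., and Fadini, G. Bundled contact gradients: Stabilizing differentiable simulation for deployable dynamic tasks. arXiv:2609.30951, 2026.

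Chen, C. and Mangasarian, O. L. A class of smoothing functions for nonlinear and mixed complementarity problems. *Computational Optimization and Applications*, 5, 1996.

Facchinei, F. and Pang, J.-S. *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

Figurnov, M., Mohamed, S., and Mnih, A. Implicit reparameterization gradients. *NeurIPS*, 2018.

Ghadimi, S. and Lan, G. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23, 2013.

Gong, W.-B. and Ho, Y.-C. Smoothed (conditional) perturbation analysis of discrete event dynamical systems. *IEEE Transactions on Automatic Control*, 32, 1987.

Hofbauer, J. and Sandholm, W. H. On the global convergence of stochastic fictitious play. *Econometrica*, 70, 2002.

Howell, T. A., Le Cleac'h, S., Kolter, J. Z., Schwager, M., and Manchester, Z. Dojo: A differentiable simulator for robotics. arXiv:2203.00806, 2022.

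Jankowiak, M. and Obermeyer, F. Pathwise derivatives beyond the reparameterization trick. *ICML*, 2018.

Kim, G., Oh, S., Kang, D., and Park, H.-W. DiffContact: Differentiable contact dynamics for policy learning and contact-implicit trajectory optimization. arXiv:2610.35852, 2026.

Li, W.-C. and Chou, G. Certified gradient-based contact-rich manipulation via smoothing-error reachable tubes. arXiv:2602.09368, 2026.

Minty, G. J. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29, 1962.

Onoda, K., Parmas, P., Yaguchi, M., and Matsuo, Y. Does "Do differentiable simulators give better policy gradients?" give better policy gradients? arXiv:2604.18161, 2026.

Pang, T., Suh, H. J. T., Yang, L., and Tedrake, R. Global planning for contact-rich manipulation via local smoothing of quasi-dynamic contact models. arXiv:2206.10787, 2022.

Parmas, P., Rasmussen, C. E., Peters, J., and Doya, K. PIPPS: Flexible model-based policy search robust to the curse of chaos. *ICML*, 2018.

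Paulus, M. B., Maddison, C. J., and Krause, A. Rao-Blackwellizing the straight-through Gumbel-softmax gradient estimator. *ICLR*, 2021.

Scheffler, M., Jallet, W., Schmid, C., and Carpentier, J. Unbiased first-order randomized smoothing for differentiable simulators. arXiv:2612.22624, 2026.

Suh, H. J. T., Simchowitz, M., Zhang, K., and Tedrake, R. Do differentiable simulators give better policy gradients? *ICML*, 2022a.

Suh, H. J. T., Pang, T., and Tedrake, R. Bundled gradients through contact via randomized smoothing. *IEEE Robotics and Automation Letters*, 7, 2022b.

Zhang, S., Jin, W., and Wang, Z. Adaptive barrier smoothing for first-order policy gradient with contact dynamics. *ICML*, 2023.

## A. Proofs

### A.1. Auxiliary Lemmas

**Lemma A.1** (Solutions and Load Curves). Under Assumption 3.2, for any contact laws, (3.2) has a unique solution $\lambda(y)$. It satisfies
$$\|\lambda(y)-\lambda(y')\|\le\kappa^{-1}\big\|\sigma(\lambda(y),y)-\sigma(\lambda(y),y')\big\|.\tag{A.1}$$

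Fix $i$ and the laws $\Gamma_j$ for $j\ne i$. For each $\tau\in\mathbb R$, there is a unique vector $\Xi(\tau,y)$ that has $i$-th coordinate $\tau$ and satisfies these $m-1$ laws. The map $\Xi$ and the *load curve* $\ell(\tau,y)=\sigma_i(\Xi(\tau,y),y)$ are locally Lipschitz, and
$$\ell(\tau',y)-\ell(\tau,y)\ge\kappa(\tau'-\tau)\quad\text{for }\tau'>\tau.\tag{A.2}$$
For every choice of $\Gamma_i$,
$$\lambda(y)=\Xi(\lambda_i(y),y),\qquad\lambda_i(y)\le\tau\iff(\tau,\ell(\tau,y))\succeq\Gamma_i.\tag{A.3}$$

*Proof.* Let $\lambda,\lambda'$ be solutions at $y,y'$. Choose $j$ with
$$(\lambda_j-\lambda'_j)\big(\sigma_j(\lambda,y')-\sigma_j(\lambda',y')\big)\ge\kappa\|\lambda-\lambda'\|^2.$$
By (3.1), $(\lambda_j-\lambda'_j)(\sigma_j(\lambda,y)-\sigma_j(\lambda',y'))\le0$. Subtracting gives (A.1). This implies uniqueness and continuity, and then local Lipschitz continuity because $\sigma$ is $C^1$.

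We prove existence by induction on $m$, the case $m=0$ being empty. Fixing $\lambda_i=\tau$ leaves a system of $m-1$ contacts with data $(\tau,y)$ that satisfies Assumption 3.2. Hence $\Xi$ exists, is unique and is locally Lipschitz.

Apply Assumption 3.2 to $\Xi(\tau,y)$ and $\Xi(\tau',y)$. By (3.1), the terms with $j\ne i$ are nonpositive. The maximum is therefore attained at $i$, which gives (A.2).

Now let $e(\tau)=\tau+\ell(\tau,y)-\gamma_i(\tau-\ell(\tau,y))$. For an increment $\Delta\tau>0$,
$$\Delta e\ge\Delta\tau+\Delta\ell-|\Delta\tau-\Delta\ell|\ge2\min(1,\kappa)\,\Delta\tau.$$
So $e$ is an increasing bijection of $\mathbb R$. Its zero gives the solution, and (A.3) follows. □

By (A.3) and the same induction, the solution is a Borel function of $y$ and the profiles.

**Lemma A.2** (Level-Set Laws). The curve (5.1) is a contact law, and its coverage function is $\Phi$. If $\Phi$ is continuous, then $\Phi=U$ on $\Gamma^*$.

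*Proof.* Let $\gamma$ be the random profile that defines $\Phi$, and let
$$\gamma^*(v)=\inf\{p:\mathbb P(\gamma(v)\le p)\ge U\}.$$
The inequality $\gamma(v)\le\gamma(v')+|v-v'|$ passes to quantiles, so $\gamma^*$ is 1-Lipschitz. Also, $\gamma^*(\lambda-s)\le\lambda+s$ if and only if $U\le\Phi(\lambda,s)$. Thus $\gamma^*$ is the profile of (5.1), and $\mathbb P((\lambda,s)\succeq\Gamma^*)=\Phi(\lambda,s)$. The last claim holds because $\Gamma^*$ is the boundary of $\{\Phi\ge U\}$. □

Suppose that $\Phi$ is continuous, and is $C^1$ with nonzero gradient on $\{0<\Phi<1\}$. Both partial derivatives are nonnegative, so their sum is positive there. The implicit function theorem makes $\gamma^*$ a $C^1$ function, and Assumption 5.1 holds.

For uniform offsets, the kinks of $\Gamma^*$ lie on the lines $\lambda=\alpha$ and $s=\beta$. An increasing graph meets these lines in at most two points. The curve $\Gamma^*$ contains a given point only if $U$ equals $\Phi$ there, which has probability zero. So Assumption 5.1 holds in this case too.

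**Lemma A.3** (Differentiability). Suppose Assumption 3.2 holds and each $\gamma_j$ is differentiable at the solution at $y$. Then $\lambda$ is differentiable at $y$, and each map $\Xi$ is differentiable at $(\lambda_i(y),y)$. The Jacobian $X=\partial\lambda/\partial y$ satisfies
$$\|X\|\le\kappa^{-1}\|\partial_y\sigma(\lambda,y)\|.\tag{A.4}$$
For independent regular laws and fixed $y$, the hypothesis holds almost surely.

*Proof.* Put $F=\partial_\lambda\sigma$. The equations $\lambda_j+\sigma_j-\gamma_j(\lambda_j-\sigma_j)=0$ have $\lambda$-Jacobian
$$\operatorname{diag}(1-\gamma'_j)+\operatorname{diag}(1+\gamma'_j)F.$$
Since $|\gamma_j'|\le1$, a null vector $w$ has $w_j(Fw)_j\le0$ for all $j$. Assumption 3.2 gives $\max_jw_j(Fw)_j\ge\kappa\|w\|^2$, so $w=0$.

As $\lambda$ is locally Lipschitz, a first-order expansion of the equations now proves differentiability. The same argument applies to the subsystem that defines $\Xi$. The bound follows from (A.1). For the last claim, condition on all laws except $\Gamma_j$, and apply Definition 3.5 to its load curve. □

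### A.2. Proof of Theorem 4.1

*Proof.* With one contact of coefficient $F_{11}$, the barrier solution is
$$\psi(z)=\frac{\sqrt{z^2+4F_{11}\mu}-z}{2F_{11}},\qquad\psi''(z)=\frac{2\mu}{(z^2+4F_{11}\mu)^{3/2}}.$$
Let $w$ have density $F_{11}\psi''$, so that $w$ is integrable. Then $\mathbb E(-z-w)_+/F_{11}=\psi(z)$, because both sides have the same second derivative and vanish at $+\infty$. This proves the diagonal case.

For the converse, suppose that $w$ exists and, after relabeling, that $F_{12}\ne0$.

*Reduction to two contacts.* For $\lambda=S_\nu(z)$ with $\nu\in\{0,\mu\}$, the P-property gives
$$\kappa\|\lambda\|^2\le\max_j\lambda_j(F\lambda)_j\le\nu+\|\lambda\|\,\|z_-\|,$$
where $z_-$ is the negative part of $z$. Send $z_3,\dots,z_m$ to $+\infty$. The solutions stay bounded, so their coordinates beyond the second tend to zero. The first two coordinates converge to the solution for the leading $2\times2$ block. The same bound permits dominated convergence in $\mathbb ES_0(z+w)$. We may therefore assume $m=2$.

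*The hard solution.* Let $h_\nu$ be the first coordinate of $S_\nu$, let $F_1,F_2$ be the columns of $F$, and let $e_1,e_2$ be the unit vectors. Define the product of directional derivatives
$$\mathcal L=\partial_{F_1}\partial_{F_2}\partial_{e_2}.$$
Since $z=s-F\lambda$, the function $h_0$ is continuous, and linear on each of the four sectors bounded by the rays $e_1,e_2,-F_1,-F_2$. It vanishes on both sectors adjacent to $e_1$. Near a nonzero point of any other ray, its derivative along that ray is constant.

Hence the distribution $\mathcal Lh_0$ is supported at the origin. It is homogeneous of degree $-2$, so it equals $c_0\delta_0$ for a constant $c_0$. It follows that $\mathcal Lh_\mu$ is $c_0$ times the distribution of $-w$. In particular, $\mathcal Lh_\mu$ cannot take both signs.

*The barrier solution.* Put $\omega=1/z_2$. The barrier equations become
$$\lambda_1=\psi(z_1+F_{12}\lambda_2),\qquad\lambda_2\big(1+\omega(F_{21}\lambda_1+F_{22}\lambda_2)\big)=\mu\omega.$$
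At $\omega=0$, the solution is $(\psi(z_1),0)$ and the Jacobian is nonsingular. For small $\omega>0$, the implicit function theorem gives
$$h_\mu=\psi(z_1)+\omega\mu F_{12}\psi'(z_1)+\omega^2R(z_1,\omega),$$
with $R$ analytic near $\omega=0$. Since $\partial_{e_2}=-\omega^2\partial_\omega$, we get
$$\mathcal Lh_\mu=-\omega^2\mu F_{11}F_{12}^2\,\psi'''(z_1)+O(\omega^3).$$
The values $\psi'''(1)$ and $\psi'''(-1)$ have opposite signs. This is a contradiction. □

### A.3. Proof of Theorem 4.2

*Proof.* Fix $y$ and $i$, and condition on the laws $\Gamma_j$ for $j\ne i$. By independence and (A.3),
$$\mathbb P\big(\lambda_i(y)\le\tau\mid(\Gamma_j)_{j\ne i}\big)=\Phi_i(\tau,\ell(\tau,y)).\tag{A.5}$$
Moreover, $\lambda(y)=\Xi(\lambda_i(y),y)$, and $\Xi$ does not depend on $\Gamma_i$. So replacing $\Gamma_i$ by an independent law with the same coverage function preserves the distribution of $\lambda(y)$.

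Doing this for $i=1,\dots,m$ shows that the two simulators have the same conditional distribution of $\lambda_t$, given $x_0$, the policy and process noise, and the earlier forces. Their trajectory distributions therefore agree.

Conversely, take $\sigma_i=\lambda_i+u$. Then $\mathbb P(\lambda_i\le\tau)=\Phi_i(\tau,\tau+u)$. As $\tau$ and $u$ vary, these probabilities determine $\Phi_i$. □

### A.4. Proof of Theorem 5.2

The main step extends the exchange argument from solutions to their derivatives.

**Lemma A.4** (Coverage Determines the Conditional Jacobian). Suppose Assumption 3.2 holds, and fix $y_0$. Let $h:\mathbb R^m\to\mathbb R$ be bounded and Borel with compact support. For independent regular laws, $\mathbb E[h(\lambda)X]$ at $y_0$ depends only on their coverage functions.

*Proof.* By (A.4), $h(\lambda)X$ is bounded. It suffices to exchange one law $\Gamma_i$, conditionally on the others. By Lemma A.3 and Fubini's theorem, for almost every choice of the others, the derivatives below exist almost surely, both before and after the exchange.

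Write $T(y)=\lambda_i(y)$. We first show that the clipping of $T(y)$ to an interval $[-K,K]$ is Lipschitz near $y_0$, with a constant independent of $\Gamma_i$. Suppose its values at $y$ and $y'$ are $\tau_1<\tau_2$. Then $T(y)\le\tau_1<\tau_2\le T(y')$. By (A.2) and (3.1),
$$\ell(\tau_1,y)\ge\ell(T(y),y)\ge\ell(T(y'),y')\ge\ell(\tau_2,y').$$
Therefore
$$\kappa(\tau_2-\tau_1)\le\ell(\tau_2,y)-\ell(\tau_1,y)\le\ell(\tau_2,y)-\ell(\tau_2,y').$$
The claim follows because $\ell$ is locally Lipschitz and does not depend on $\Gamma_i$.

Let $g$ be $C^1$ with $g'$ supported in $[-K,K]$. Dominated convergence now gives
$$\partial_y\,\mathbb E\,g(T(y))\big|_{y=y_0}=\mathbb E\big[g'(T)\,\partial_yT\big].$$
By (A.5), which holds for every $y$, the exchange does not change the left side. Every continuous function with compact support arises as such a $g'$. The vector measure $\mathcal B\mapsto\mathbb E[\mathbf 1_{\mathcal B}(T)\,\partial_yT]$ is locally finite by (A.4), so it is unchanged as well.

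By the chain rule,
$$h(\lambda)X=h\big(\Xi(T,y_0)\big)\Big(\partial_\tau\Xi(T,y_0)\,\partial_yT+\partial_y\Xi(T,y_0)\Big).$$
Set the derivatives of $\Xi$ to zero where they do not exist. The right side then has the form $h_1(T)\,\partial_yT+h_2(T)$, where $h_1,h_2$ are bounded Borel functions with compact support that do not depend on $\Gamma_i$. The expectation of the first term is determined by the vector measure above. That of the second is determined by (A.5). □

*Proof of Theorem 5.2.* **Part 1.** Fix $y$, and compare the laws $\widetilde\Gamma_i$ with the level-set laws. The distributions of $\lambda$ agree by Theorem 4.2. For the level-set laws, $X=X^*(\lambda,y)$ is a Borel function of $(\lambda,y)$, because $U_i=\Phi_i(\lambda_i,s_i)$. Lemma A.4 therefore gives
$$\mathbb E\big[\widetilde X\mid\lambda\big]=X^*(\lambda,y).$$

The laws at step $t$ are independent of all other randomness, and they affect later states only through $\lambda_t$. Hence, conditionally on $\mathcal T$, the Jacobians $\widetilde X_0,\dots,\widetilde X_{H-1}$ are independent, with means $X^*(\lambda_t,y_t)$. By (A.4), they are bounded by functions of $\mathcal T$, so the conditional expectations exist.

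The chain rule writes $\widetilde G$ as a finite sum of matrix products. Each product contains each $\widetilde X_t$ at most once, and its other factors are functions of $\mathcal T$. Taking the conditional expectation replaces every $\widetilde X_t$ by $X^*(\lambda_t,y_t)$. The result is $G^*(\mathcal T)$.

**Part 2.** By (A.1) and Assumption 3.3, the sampled return is Lipschitz in $\theta$ with a deterministic constant. By Lemma A.3, it is almost surely differentiable at each fixed $\theta$. Dominated convergence shows that every simulator with regular laws gives an unbiased gradient of its own objective.

By Theorem 4.2, the objective of LBS is $\mathcal J$, and $G^*(\mathcal T)$ has the same distribution under both simulators. The variance identity is the law of total variance applied to part 1.

**Part 3.** Fix $i$. Take $H=2$, $u_t=\theta\in\mathbb R$, $\sigma_j=\lambda_j+u$, $x_0=0\in\mathbb R^2$ and $f=(\lambda_i,u)$. Let the reward be any $r(x)\in C_c^\infty(\mathbb R^2)$.

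Let $\widetilde{\mathcal J}$ be the objective under the laws $\widetilde\Gamma_j$. By the argument in part 2 and the hypothesis, $\widetilde{\mathcal J}'=\mathbb E\widetilde G=\mathcal J'$ everywhere. Both objectives equal $r(0)$ for large $|\theta|$, so they coincide.

Since $r$ is arbitrary, $\lambda_i$ has the same distribution in both simulators for every $\theta$. That is, $\widetilde\Phi_i(\tau,\tau+\theta)=\Phi_i(\tau,\tau+\theta)$ for all $\tau$ and $\theta$. The variance comparison follows from part 2. □

### A.5. Proof of Theorem 5.3

*Proof.* **Slope of the level curves.** Let $P$ be the distribution function of $a$, with density $p(\lambda)=\alpha/(\pi(\alpha^2+\lambda^2))$. Put $q=(1+e^{-s/\beta})^{-1}$. The coverage function is
$$\Phi(\lambda,s)=qP(\lambda)+(1-q)P(\lambda-\Lambda).$$

Consider the triangle with vertices $(0,0)$, $(\Lambda,0)$ and $(\lambda,\alpha)$. Let $\vartheta$ be its angle at the third vertex, and let $r_1,r_2$ be the adjacent side lengths. Then $P(\lambda)-P(\lambda-\Lambda)=\vartheta/\pi$. Using the arithmetic–geometric mean inequality and $\sqrt{q(1-q)}\ge2q(1-q)$, we get
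$$\partial_s\Phi=\frac{\vartheta\,q(1-q)}{\pi\beta},\qquad\partial_\lambda\Phi=qp(\lambda)+(1-q)p(\lambda-\Lambda)\ge\frac{4\alpha\,q(1-q)}{\pi r_1r_2}.$$

If $\vartheta\le\pi/2$, then $\vartheta r_1r_2\le\frac\pi2r_1r_2\sin\vartheta=\frac\pi2\alpha\Lambda$. Otherwise $2r_1r_2\le r_1^2+r_2^2\le\Lambda^2$. In both cases $\vartheta r_1r_2\le\pi\Lambda^2/2$, so
$$0<\frac{\partial_s\Phi}{\partial_\lambda\Phi}\le L_\Lambda:=\frac{\pi\Lambda^2}{8\alpha\beta}.$$
Each level curve is thus a smooth graph $\lambda=g(s)$ over $\mathbb R$, with $-L_\Lambda\le g'<0$. The function $g$ is bounded, since $P(g-\Lambda)\le U\le P(g)$.

**Existence and equality of distributions.** The map $\sigma+\epsilon\lambda$ satisfies Assumption 3.2 with $\kappa=\epsilon/m$. Fix $y$ and the sampled laws of either simulator, and let $\lambda^\epsilon$ be the regularized solution. The laws have bounded force ranges. So $\lambda^\epsilon$ has limit points as $\epsilon\to0$, and each of them solves the original problem.

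Let $\lambda^\circ$ be any solution of the original problem. By (3.1) and monotonicity,
$$0\ge(\lambda^\epsilon-\lambda^\circ)^\top\big(\sigma(\lambda^\epsilon,y)+\epsilon\lambda^\epsilon-\sigma(\lambda^\circ,y)\big)\ge\epsilon(\lambda^\epsilon-\lambda^\circ)^\top\lambda^\epsilon.$$
Every limit point $\bar\lambda$ therefore satisfies $\|\lambda^\circ\|^2\ge\|\bar\lambda\|^2+\|\lambda^\circ-\bar\lambda\|^2$. So the least-norm solution is unique, and $\lambda^\epsilon$ converges to it. This is the usual Tikhonov argument.

By Theorem 4.2, the distributions of $\lambda^\epsilon$ agree in the two simulators. Their limits agree too, for every $y$. Hence the trajectory distributions agree.

**Jacobian bound.** Let $\lambda,\lambda'$ be LBS solutions at $y,y'$. The slope bound and monotonicity give
$$\frac{\|\lambda-\lambda'\|^2}{L_\Lambda}\le-(\lambda-\lambda')^\top\big(\sigma(\lambda,y)-\sigma(\lambda',y')\big)\le\|\lambda-\lambda'\|\,\big\|\sigma(\lambda,y)-\sigma(\lambda,y')\big\|.$$
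This proves uniqueness.

The equations $\lambda_i=g_i(\sigma_i)$ have Jacobian $I+\operatorname{diag}(|g_i'|)\,\partial_\lambda\sigma$. A null vector $w$ satisfies $0\le w^\top\partial_\lambda\sigma\,w=-\sum_iw_i^2/|g_i'|$, so $w=0$. The solution is therefore $C^1$, and the last display gives (5.3). Under Assumption 3.3, the LBS return is $C^1$ and uniformly Lipschitz in $\theta$. Dominated convergence gives $\mathbb EG^*=\nabla\mathcal J$. □

### A.6. Proof of Corollary 6.1

*Proof.* Let $a\sim\mathcal N(0,\alpha^2I)$ and $b\sim\mathcal N(0,\beta^2I)$ be independent. Put $\omega=E^+(Fa-b)$, where $E^+$ is a right inverse of $E$. For small $\alpha,\beta$, the covariance of $(\omega,Ca-B\omega)$ is dominated by that of $(\varsigma,\xi)$. At each step we may therefore write
$$(\varsigma,\xi)=(\varsigma',\xi')+(\omega,Ca-B\omega),$$
with $(\varsigma',\xi')$ Gaussian and independent of $(a,b)$.

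Set $u'=\pi_\theta(x)+\varsigma'$, $\lambda'=\lambda+a$ and $s'=s+b$. Substitution gives
$$s'=Dx+Eu'+F\lambda'+d,\qquad x_{t+1}=Ax+Bu'+C\lambda'+c+\xi',$$
and $(\lambda',s')$ satisfies (3.3). This is a system of the form (3.2), with action $\pi_\theta(x)$ and process noise $(\varsigma',\xi')$.

Give it the reward $\bar r(x,u)=\mathbb E\,r(x,u+\varsigma)$. Its objective is then the original one, because $\varsigma_t$ is independent of $x_t$. Theorems 4.2 and 5.2 complete the proof. □

### A.7. Proof of Theorem 6.2

*Proof.* Rescale so that $\alpha=\beta=1$ and $\mu=\varepsilon$. Let $\mathsf n=\mathsf N'$. The difference of the two coverage functions is
$$\Delta(\lambda,s)=\int_0^\infty\mathsf n(s-q)\big[\mathsf N(\lambda)-\mathsf N(\lambda-\varepsilon/q)\big]\,dq.$$
Differentiate in $\lambda$ and split the integral at $q=1$. This gives
$$|\partial_\lambda\Delta|\le K(\lambda):=\int_0^1|\mathsf n(\lambda)-\mathsf n(\lambda-\varepsilon/q)|\,dq+\int_0^\varepsilon|\mathsf n'(\lambda-v)|\,dv.$$
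Since $\|\mathsf n'\|_1\le1$,
$$\int K\le\int_0^1\min(2,\varepsilon/q)\,dq+\varepsilon=\varepsilon\big(2+\log(2/\varepsilon)\big).$$

Both coverage functions are symmetric in $(\lambda,s)$, so $|\partial_s\Delta|\le K(s)$ as well. The variation of $\Delta$ along any increasing curve is thus at most $2\int K$. By (A.5), exchanging one contact changes the distribution of $\lambda$ by at most $\int K$ in total variation.

Couple the two simulators step by step, sharing $x_0$ and $(\varsigma_t,\xi_t)_t$. Conditionally on the shared variables, the trajectories differ with probability at most $\delta$. This proves the first claim.

For the second, write $u_t=\pi_\theta(x_t)+\varsigma_t$. In both simulators, the likelihood-ratio formula gives
$$\nabla\mathcal J=\mathbb E\Big[\Big(\sum_tr(x_t,u_t)\Big)\sum_t\varrho^{-2}\,\partial_\theta\pi_\theta(x_t)^\top\varsigma_t\Big].$$
The integrand has norm at most $Hr_{\max}L_\theta\varrho^{-2}\sum_t\|\varsigma_t\|$, which depends only on the shared variables. The two integrands agree unless the trajectories differ. The bound follows from $\mathbb E\|\varsigma_t\|\le\varrho\sqrt{d_u}$. □

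### A.8. Proof of Theorem 8.1

*Proof.* Both estimators are unbiased by Theorem 5.2. The level-set solution is $\lambda=\log(1+e^{-u})+W$, where $W=-\log\mathcal E$ is standard Gumbel. So in both simulators, conditionally on the past, $x_{t+1}$ is distributed as
$$k^3\big(\log(2\cosh(u_t/2))+W\big).$$

The density $\exp(-w-e^{-w})$ of $W$ is at most $1$, and is at least $1/4$ on $[-0.7,-0.69]$. Also, $|u_t|\le1/k\le1/20$. Hence the conditional density of $x_{t+1}$ is at most $k^{-3}$, and is at least $k^{-3}/4$ on $[-1/k,1/k]$. Since $\int_{\mathbb R}\operatorname{sech}^4=4/3$ and $\int_{-1}^1\operatorname{sech}^4\ge1$,
$$\frac1{4k^4}\le\mathbb E\big[\operatorname{sech}^4(kx_{t+1})\mid\text{past}\big]\le\frac4{3k^4}.\tag{A.6}$$

Let $Y_t=dx_t/d\theta$, so that $Y_0=0$ and the estimator is $\sum_{t<H}Y_t$. Below, $\|\cdot\|_2$ is the $L^2$ norm.

**LBS.** The chain rule gives
$$Y_{t+1}=\frac{k^3}2\tanh(u_t/2)\operatorname{sech}^2(kx_t)\,(Y_t+1).$$
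Here $Y_1=0$, and $Y_t$ is determined by $x_0,\dots,x_{t-1}$. By (A.6) and $|\tanh(u_t/2)|\le1/(2k)$,
$$\|Y_{t+1}\|_2\le\frac{\|Y_t\|_2+1}{\sqrt{12}}\qquad(t\ge1).$$
Thus $\|Y_t\|_2\le1/2$ for all $t$, and $\|G^*\|_2\le H/2$.

**Hard contact.** Now $\lambda=\max(a,b-u)$, so
$$Y_{t+1}=\epsilon_t\,\frac{k^3}2\operatorname{sech}^2(kx_t)\,(Y_t+1),$$
where $\epsilon_t=\pm1$ records which term attains the maximum. Jointly with the two values of $\epsilon_t$, the maximum has densities
$$e^{-\lambda}\exp\big(-e^{-\lambda}(1+e^{-u})\big)\qquad\text{and}\qquad e^{-\lambda-u}\exp\big(-e^{-\lambda}(1+e^{-u})\big).$$
These are proportional, so $\epsilon_t$ and $x_{t+1}$ are independent given the past. We may therefore condition on $\epsilon_t$ in (A.6) as well. This gives
$$\|Y_{t+1}\|_2\ge\frac k4\big(\|Y_t\|_2-1\big)\qquad(t\ge1).$$

Put $\rho=k/5\ge4$. Since $|Y_1|=k^3/2\ge5$, induction gives $\|Y_{t+1}\|_2\ge\rho\|Y_t\|_2$. By the triangle inequality,
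$$\|G\|_2\ge\tfrac23\|Y_{H-1}\|_2\ge\tfrac13k^3\rho^{H-2}\ge2\rho^H.$$
Finally, $|\mathbb EG|=|\mathbb EG^*|\le H/2\le\rho^H$. Hence $\operatorname{Var}(G)\ge\rho^{2H}$. □

### A.9. Assumption 3.2 for Pyramidal Coulomb Friction

Give each contact point a normal force $n$ and two tangential forces $\nu n\vartheta_1$ and $\nu n\vartheta_2$, where $\nu>0$ is the friction coefficient. The unknowns $\lambda$ are the variables $n$ and $\vartheta$. Let $p(\lambda)$ be the vector of all forces. The gaps and slip velocities are $\sigma=F(y)p(\lambda)+z(y)$, where $F(y)$ is symmetric with spectrum in $[g_0,g_1]\subset(0,\infty)$.

Use saturating laws, with range $[-1,1]$ for each $\vartheta$. Choose bounded offsets that keep $|\vartheta|\le2$ and $n\in[n_0,n_1]$, where $n_0>0$.

To define $\sigma$ on all of $\mathbb R^m$, take nondecreasing 1-Lipschitz $C^1$ functions $\chi_1,\chi_2$. Let them equal the identity on $[n_0,n_1]$ and $[-2,2]$, and take values in $[n_0/2,2n_1]$ and $[-3,3]$, respectively. Replace $\nu n\vartheta$ by
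$$\nu\big(\chi_1(n)\chi_2(\vartheta)+n_0(\vartheta-\chi_2(\vartheta))\big).$$
This changes no solution. The derivative of this expression in $\vartheta$ lies in $[\nu n_0/2,2\nu n_1]$, and its derivative in $n$ has magnitude at most $3\nu$.

For any two arguments, it follows that $\Delta p=W\Delta\lambda+e$. Here $W$ is diagonal with entries between positive constants, and $\|e\|\le3\sqrt2\,\nu\|W\Delta\lambda\|$. Therefore
$$(W\Delta\lambda)^\top\Delta\sigma\ge\big(g_0-3\sqrt2\,\nu g_1\big)\|W\Delta\lambda\|^2.$$
The left side is a sum of the terms $\Delta\lambda_i\Delta\sigma_i$ with bounded positive weights. So Assumption 3.2 holds whenever $\nu<g_0/(3\sqrt2\,g_1)$. □
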